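\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{tcolorbox}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\title{Optimal Multi-Armed Bandits in Constant Time\\ under Independence of Irrelevant Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm satisfies independence of irrelevant alternatives (IIA) if playing one arm never changes the odds between two others. Exp3 has this property, and generalized nested logit algorithms were proposed in order to escape it. We show that IIA is compatible with regret of optimal order, and that it makes such regret attainable in constant time. We give a closed-form multinomial logit algorithm which changes one score per round and does not know the horizon. With $n$ arms and $T$ rounds, its regret is $O(\sqrt{nT})$ for adversarial rewards and $O(\sum_{i:\Delta_i>0}\ln T/\Delta_i)$ for stochastic rewards with gaps $\Delta_i$. A round takes $O(1)$ expected time, whereas earlier algorithms with both guarantees process all $n$ arms in every round. The algorithm replaces the usual normalization step by switching between reading rewards as gains and as losses. We also show that the generalized nested logit algorithms fail when they are run on gains, which answers a question of Melo and M\"uller.
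\end{abstract}

\section{Introduction}
This paper asks whether a good bandit algorithm has to give up the multinomial logit model. \citet{mm23,mm25} replace this model, on which Exp3 \citep{auer} rests, by generalized nested logit models. They seek a better balance of exploration and exploitation at low computational cost, and they regard the IIA property of the logit as an obstacle. The known optimal algorithms seem to support this view. Those which improve the regret $\sqrt{nT\ln n}$ of Exp3 to $\sqrt{nT}$, and also have logarithmic regret for stochastic rewards, violate IIA and recompute all $n$ arms in every round. The first part of the paper reviews these algorithms. It also settles a question of \citet{mm23}, namely whether their algorithms can be applied to nonnegative rewards. With a fixed stepsize, all of them have linear regret on Bernoulli bandits. \\[1em]
The second part introduces our algorithm. It keeps a score for each arm and samples in proportion to the squared scores. Only the score $s$ of the played arm is updated. Up to a floor and a slack parameter, the update after a reward $u\in[0,1]$ is
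\[
s\ \longleftarrow\ s+u-b+\frac2s,
\]
where the bit $b$ tells whether the sum of the squared scores has reached a fixed schedule. We prove that the adversarial regret has the minimax order $\sqrt{nT}$ at all horizons (Theorem \ref{thm:adv}) and that a round takes constant expected time (Theorem \ref{thm:time}). To our knowledge, the minimax order has not been reached before under IIA, nor in constant time per round. \\[1em]
The third part treats stochastic rewards. The same algorithm has logarithmic regret and tolerates corruption (Theorem \ref{thm:sto}). The logarithmic bound persists when the best arm is duplicated any number of times (Theorem \ref{thm:ties}), although duplicates are the textbook objection to IIA. \\[1em]
{\bfseries Notation} There are $n\ge2$ arms. The components of $x\in\R^n$ are $x^{(1)},\dots,x^{(n)}$. In arguments about a single round we drop the time index and write the arm as a subscript. The standard inner product is $\la\cdot,\cdot\ra$ and the $p$-norm is $\|\cdot\|_p$. The symbol $O(\cdot)$ hides absolute constants.

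\section{Review of Discrete Choice Bandits}
In round $t$ the environment fixes a reward vector $u_t\in[0,1]^n$, which may depend on the past. The learner computes a distribution $x_t$ from its past observations, draws an arm $i_t$ from it, and observes $u_t^{(i_t)}$. We measure performance by
\[
\bar R_T=\max_{1\le j\le n}\E\Big[\sum_{t=1}^T\big(u_t^{(j)}-u_t^{(i_t)}\big)\Big].
\]
For a fixed reward sequence this is the expected regret. We write $\E_t$ for the expectation given the past and $u_t$, so that only $i_t$ is random.

\subsection{Random Utility Models and IIA}
An additive random utility model has the surplus function $E(U)=\E\max_i(U^{(i)}+\epsilon^{(i)})$, where $\epsilon$ is a vector of random errors.
\begin{ass}\label{ass}
The vector $\epsilon$ is integrable, absolutely continuous and fully supported on $\R^n$.
\end{ass}
The gradient of $E$ is then the vector of choice probabilities. Following \citet{alt}, the algorithms of \citet{mm23} fix a stepsize $\eta>0$, start from $\hat U_0=0$, and use
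\begin{equation}\label{eq:gbpa}
x_t=\nabla E(\hat U_{t-1}/\eta),\qquad
\hat U_t^{(i)}=\hat U_{t-1}^{(i)}+\mathbf 1\{i=i_t\}\,u_t^{(i)}/x_t^{(i)}.
\end{equation}
They take generalized extreme value (GEV) models, for which $E(U)=\mu\ln G(e^U)$ with a generating function $G$. The multinomial logit is the case $G(s)=\sum_i(s^{(i)})^{1/\mu}$. In this model the ratio of two choice probabilities does not depend on the remaining utilities, which is the IIA axiom of \citet{luce}. The axiom makes sense for any bandit algorithm.

\begin{dfn}[IIA]
An algorithm with positive sampling probabilities satisfies IIA if in every round
\[
x_{t+1}^{(i)}/x_{t+1}^{(j)}=x_t^{(i)}/x_t^{(j)}\qquad\text{for all } i,j\ne i_t.
\]
\end{dfn}

\subsection{Algorithmic Aspects of Optimal Regret}
Every algorithm has worst-case regret $\Omega(\sqrt{nT})$ for $T\ge n$ \citep{auer}. This order was first attained by \citet{ab}. For Bernoulli rewards with means bounded away from $0$ and $1$, the optimal asymptotic order is $\sum_{i:\Delta_i>0}\ln T/\Delta_i$, where $\Delta_i$ is the gap between the best mean and the mean of arm $i$ \citep{lai}.

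Tsallis-INF \citep{zs} attains both orders. It solves a normalizing equation with $n$ terms in every round, as does the choice-based method of \citet{lkt}. \citet{zm} give closed-form variants, which still update $n$ probabilities. Fr\'echet errors also yield both orders \citep{hit}, at a cost per round that \citet{clh} reduced to $O(n\ln n)$. Constant time is known for Exp3 \citep{sato}. The table compares these guarantees with ours.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Adversarial & Stochastic & Time per round & IIA\\ \hline
Exp3 (on losses) & $\sqrt{nT\ln n}$ & -- & $O(1)$ & yes\\
Tsallis-INF & $\sqrt{nT}$ & $\sum\ln T/\Delta_i$ & at least $n$ & no\\
Fr\'echet errors & $\sqrt{nT}$ & $\sum\ln T/\Delta_i$ & $O(n\ln n)$ & no\\
Algorithm \ref{algo} & $\sqrt{nT}$ & $\sum\ln T/\Delta_i$ & $O(1)$ & yes\\ \hline
\end{tabular}
\end{center}

\subsection{Nonnegative Rewards}
\citet{mm23} analyze \eqref{eq:gbpa} for rewards in $[-1,0]$. They ask whether it also works for nonnegative rewards, and they report favorable simulations. The answer is negative, because an arm which is ahead early may be played forever.

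\begin{prop}\label{prop:gains}
Let Assumption \ref{ass} hold, and run \eqref{eq:gbpa} on rewards in $[0,1]$.
\begin{itemize}
\item[(i)] Fix $\eta$ and a Bernoulli bandit in which some suboptimal arm has a positive mean. Then $\inf_T\bar R_T/T>0$.
\item[(ii)] Suppose that $\E e^{\lambda\|\epsilon\|_1}<\infty$ for some $\lambda>0$, which holds for GEV models because their marginals are Gumbel. Then there is $c>0$, depending on the model, such that for all large $T$ and all $\eta$ some fixed reward sequence gives $\bar R_T\ge cT/\ln T$.
\end{itemize}
\end{prop}
\begin{proof}
Let $p(y)=\P(\max_{i\ne1}\epsilon^{(i)}-\epsilon^{(1)}\le y)\in(0,1)$. As long as the estimates of all other arms are zero, arm $1$ is played with probability $p(\hat U^{(1)}_{t-1}/\eta)\ge p(0)$.

(i) Let arm $1$ be the suboptimal arm in question, and put $U_t=\sum_{\tau\le t}u^{(1)}_\tau$. Given all rewards, arm $1$ is played forever with probability at least $\prod_{t\ge0}p(U_t/\eta)$. Almost surely $U_t$ grows linearly. Since $\epsilon$ is integrable, this gives $\sum_t(1-p(U_t/\eta))<\infty$, so the product is positive. Hence a suboptimal arm is played forever with positive probability.

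(ii) By Markov's inequality, $1-p(y)\le Ke^{-\lambda y}$ for some $K$. Put $\beta=\lambda p(0)/32$.

If $\eta>\beta T/\ln T$, let arm $1$ pay $1$ and all others $0$. Then $\hat U^{(1)}_t\le t/p(0)$, so each round $t\le\min\{\eta,T\}$ costs at least $1-p(1/p(0))>0$.

If $\eta\le\beta T/\ln T$, let arm $1$ always pay $1/2$, let arm $2$ pay $1$ after round $\lceil T/4\rceil$, and let all other rewards be $0$. With probability $1-o(1)$, arm $1$ is played at least $p(0)T/8$ times up to round $\lceil T/4\rceil$. Then $\lambda\hat U^{(1)}/\eta\ge2\ln T$, and the probability of playing another arm afterwards is at most $K/T$. The learner thus collects at most $T/2+o(T)$ in expectation, uniformly in $\eta$, while arm $2$ collects at least $3T/4-1$.
\end{proof}

Our algorithm does use gains. It avoids this failure by keeping every sampling probability at least of order $1/(n+t)$.

\section{IIA Multiarmed Bandit Algorithms}
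Fix a slack parameter $\gamma\in(0,\frac12]$. The choice $\gamma=\frac12$ suffices for all orders of magnitude, and smaller values improve the leading constants.

\begin{tcolorbox}
\begin{algo}[Switching logit algorithm for multiarmed bandits]\label{algo}{\ \\}
{\bfseries Input}: $\gamma\in(0,\frac12]$. Put $\rho=13/\gamma$ and $M_t=n\rho^2+t$.\\
{\bfseries Initialize}: $s_1^{(i)}=\rho$ for all $i$.\\
{\bfseries For $t=1,2,\ldots$ do}:
\begin{itemize}
\item Set $b_t=0$ if $\|s_t\|_2^2<M_t$, and $b_t=1$ otherwise.
\item Draw $i_t$ with probabilities $x_t^{(i)}=(s_t^{(i)})^2/\|s_t\|_2^2$ and observe $u_t^{(i_t)}$.
\item For $i=i_t$, with any $a_t\in[2+\gamma,2+2\gamma]$, set
\[
s_{t+1}^{(i)}=\max\Big\{\rho,\ s_t^{(i)}+(1-\gamma)u_t^{(i)}-b_t+\frac{a_t}{s_t^{(i)}}\Big\}.
\]
\item Keep all other scores.
\end{itemize}
\end{algo}
\end{tcolorbox}

The algorithm satisfies IIA by construction. It samples from the multinomial logit with utilities $\ln s_t^{(i)}$ and $\mu=\frac12$, whose generating function is $\|s\|_2^2$. So the surplus of the model decides whether the next reward counts as a gain or as a loss. One may simply take $a_t=2+\gamma$. We allow $a_t$ to be any function of the observations so far in order to cover rounding.

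Some ingredients are borrowed. Reinforcing only the played arm against a reference level is an old heuristic \citep{sutton,erev}. The step $s\mapsto s+u-b$ linearizes an importance-weighted mirror descent step for the Tsallis entropy, and our potentials derive from the Bregman divergence of this entropy \citep{ab,zs}. Linearized steps with a bias term also appear in \citet{zm}. The new element is the rule for $b_t$. It yields the sign condition \eqref{eq:sign} below, which takes the place of the projection onto the simplex.

Write $N_t=\|s_t\|_2$ and $g_t^{(i)}=(1-\gamma)u_t^{(i)}-b_t$. Let $h_t^{(i)}$ be the amount by which the score of arm $i$ changes if $i_t=i$. Note that $N_t\ge\rho\sqrt n\ge36$ and $s_t^{(i)}=N_t(x_t^{(i)})^{1/2}$. Since $a_t/s_t^{(i)}\le3/\rho<\gamma$, we have
\begin{equation}\label{eq:modes}
2/s_t^{(i)}\le h_t^{(i)}\le1\quad\text{if }b_t=0,\qquad -1\le h_t^{(i)}\le0\quad\text{if }b_t=1.
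\end{equation}
In particular, for every arm $i$,
\begin{equation}\label{eq:sign}
(M_t-N_t^2)\,h_t^{(i)}\ge0.
\end{equation}
The floor $\rho$ can only be active if $s_t^{(i)}\le\rho+1$, and then it adds at most $1$. Therefore
\begin{equation}\label{eq:h}
g_t^{(i)}+\frac{2+\gamma}{s_t^{(i)}}\ \le\ h_t^{(i)}\ \le\ g_t^{(i)}+\frac{2+2\gamma}{s_t^{(i)}}+\mathbf 1\{s_t^{(i)}\le\rho+1\}.
\end{equation}
We first check that the scores follow the schedule on every path.

\begin{lem}\label{lem:track}
For all $t$ we have $|N_t-\sqrt{M_{t-1}}|\le1$. Consequently,
\begin{equation}\label{eq:track}
|N_t-\sqrt{M_t}|\le2,\qquad 1-\frac2{N_t}\le\frac{M_t}{N_t^2}\le1+\frac5{N_t},\qquad \frac1{N_t}\le\frac{1+\gamma/6}{\sqrt{M_t}}.
\end{equation}
\end{lem}
\begin{proof}
We use induction, starting from $N_1^2=M_0$. By \eqref{eq:modes}, $|N_{t+1}-N_t|\le1$. If $b_t=1$, then
\[
\sqrt{M_t}-1\le N_t-1\le N_{t+1}\le N_t\le\sqrt{M_{t-1}}+1.
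\]
If $b_t=0$, then $N_{t+1}\le N_t+1\le\sqrt{M_t}+1$, and \eqref{eq:modes} gives
\[
N_{t+1}^2\ge N_t^2+4\ge(\sqrt{M_{t-1}}-1)^2+1\ge(\sqrt{M_t}-1)^2.
\]
This proves the first claim. It implies $N_t-1\le\sqrt{M_t}\le N_t+2$, and \eqref{eq:track} follows since $2/N_t\le\gamma/6$.
\end{proof}

The next lemma compares both a fixed arm and the learner with the reference level $b_t$.

\begin{lem}\label{lem:step}
For all rounds $t$ and all arms $i,j$,
\begin{align}
\E_t\bigg[\frac{M_t}{s_{t+1}^{(j)}}\bigg]-\frac{M_{t-1}}{s_t^{(j)}}&\le-g_t^{(j)}-\frac{\gamma}{2s_t^{(j)}},\label{eq:arm}\\
x_t^{(i)}h_t^{(i)}&\le x_t^{(i)}g_t^{(i)}+\frac{2+2\gamma}{N_t}\sqrt{x_t^{(i)}}+\frac{(\rho+1)^2}{N_t^2}.\label{eq:learner}
\end{align}
\end{lem}
\begin{proof}
Inequality \eqref{eq:learner} is the upper bound in \eqref{eq:h}, multiplied by $x_i=s_i^2/N^2$. For \eqref{eq:arm} we use the identity
\begin{equation}\label{eq:id}
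x_j\Big(\frac1{s_j+h_j}-\frac1{s_j}\Big)=\frac1{N^2}\Big(-h_j+\frac{h_j^2}{s_j+h_j}\Big).
\end{equation}
It shows that the left side of \eqref{eq:arm} equals
\[
\frac1{s_j}-\frac M{N^2}h_j+\frac M{N^2}\cdot\frac{h_j^2}{s_j+h_j}.
\]
By \eqref{eq:sign} and \eqref{eq:h}, the second term is at most $-h_j\le-g_j-(2+\gamma)/s_j$. By \eqref{eq:modes} and \eqref{eq:track}, the third is at most
\[
\frac{1+5/\rho}{s_j-1}\le\frac{\rho+5}{\rho-1}\cdot\frac1{s_j}\le\frac{1+\gamma/2}{s_j}.\qedhere
\]
\end{proof}

For the regret bounds we put
\[
\kappa=\frac{(2+2\gamma)(1+\gamma/6)}{1-\gamma}\le2+9\gamma,\qquad
L_T=4n\rho+3n\rho^2\ln\Big(1+\frac T{n\rho^2}\Big).
\]
From \eqref{eq:track}, $\rho\ge26$ and $\sum_{t\le T}1/M_t\le\ln(M_T/M_0)$ we obtain
\begin{equation}\label{eq:sums}
\frac{2+2\gamma}{(1-\gamma)N_t}\le\frac\kappa{\sqrt t},\qquad
\frac1{1-\gamma}\bigg(2n\rho+\sum_{t=1}^T\frac{n(\rho+1)^2}{N_t^2}\bigg)\le L_T.
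\end{equation}

\begin{thm}\label{thm:adv}
For every environment and every $T$, Algorithm \ref{algo} satisfies
\[
\bar R_T\le(4+18\gamma)\sqrt{nT}+L_T.
\]
In particular, $\bar R_T=O(\sqrt{nT})$ for $\gamma=\frac12$ and all $n$ and $T$.
\end{thm}
\begin{proof}
Summing \eqref{eq:arm} gives $\E\sum_tg_t^{(j)}\le M_0/\rho=n\rho$. Moreover,
\[
\E\sum_{t=1}^T\la x_t,h_t\ra=\E\|s_{T+1}\|_1-n\rho\ge0.
\]
Hence \eqref{eq:learner} and $\sum_i(x_t^{(i)})^{1/2}\le\sqrt n$ give
\[
-\E\sum_{t=1}^T\la x_t,g_t\ra\le\E\sum_{t=1}^T\bigg(\frac{(2+2\gamma)\sqrt n}{N_t}+\frac{n(\rho+1)^2}{N_t^2}\bigg).
\]
Add this to the first bound. The reference level cancels, because
\begin{equation}\label{eq:cancel}
g_t^{(j)}-\la x_t,g_t\ra=(1-\gamma)\big(u_t^{(j)}-\la x_t,u_t\ra\big).
\end{equation}
Now \eqref{eq:sums} yields $\bar R_T\le2\kappa\sqrt{nT}+L_T$. For $T\ge n$ we have $L_T\le7\rho\sqrt{nT}$, since $\ln(1+y)\le\sqrt y$. For $T<n$ we have $\bar R_T\le T\le\sqrt{nT}$.
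\end{proof}

We turn to the running time. An arithmetic operation, a memory access and a uniform random draw each cost one unit. No high precision is hidden in this model: by the freedom in $a_t$, a new score may be rounded up to a dyadic grid of mesh at most $\gamma/s_t^{(i_t)}$. For $\gamma=\frac12$ the scores then have $O(\ln(n+t))$ bits. The sampler below uses the grouping and rejection ideas of \citet{hmm} and \citet{mvn}.

\begin{thm}\label{thm:time}
Fix $\gamma$. After an initialization in time $O(n)$, each round of Algorithm \ref{algo} can be executed exactly in expected time $O(1)$, whatever the history.
\end{thm}
\begin{proof}
The score update and the running sum $N_t^2$ take constant time. It remains to sample in proportion to the weights $w_i=s_i^2$. In round $t$ one weight changes, by at most $2N_t+1=O(\sqrt{M_t})$ and by a factor between $\frac12$ and $2$.

\emph{Data.} Divide time into phases in which $M_t$ doubles. In each phase fix a power of two $\Lambda$ within a constant factor of $\max\{\sqrt{M_t},M_t/n\}$, nondecreasing from phase to phase. To \emph{file} an arm means to put it into its own private nest if $w_i\ge\Lambda$, and otherwise into the shared nest number $k=\lfloor\log_2w_i\rfloor$. Each arm stores its $k$, which changes by at most one per update. Each nest $\ell$ stores an array of its members and their total weight $W_\ell$. It also owns $c_\ell\ge\lceil W_\ell/\Lambda\rceil$ tokens in one global array. We call $c_\ell-\lceil W_\ell/\Lambda\rceil$ its excess, which is initially zero. With back pointers, an entry of any array is deleted in constant time by swapping it with the last one.

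\emph{Updates.} After each round we file the played arm again, and add or delete tokens so that no excess changes. If the arm stays private, its nest weight changes by $O(\Lambda)$. Otherwise its weight is $O(\Lambda)$ both before and after the update. So only $O(1)$ tokens are affected.

Excess arises only when $\Lambda$ increases. During each phase, a background sweep files every arm once and then deletes the excess tokens one by one. This takes $O(M_t)$ steps, and the phase has $\Omega(M_t)$ rounds. So $O(1)$ steps per round suffice.

\emph{Number of tokens.} A nonempty private nest has weight at least the current or the previous value of $\Lambda$, so there are $O(M_t/\Lambda)$ such nests. The number of nonempty shared nests is $O(\min\{n,\ln M_t\})=O(M_t/\Lambda)$. Thus $\sum_\ell\lceil W_\ell/\Lambda\rceil=O(M_t/\Lambda)$. The total excess is at most the value of this sum at the end of the previous phase. Hence $\sum_\ell c_\ell=O(M_t/\Lambda)$.

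\emph{Sampling.} Draw a uniform token and accept its owner $\ell$ with probability $W_\ell/(c_\ell\Lambda)$, repeating until acceptance. This selects a nest in proportion to $W_\ell$. A trial succeeds with probability $N_t^2/(\Lambda\sum_\ell c_\ell)=\Omega(1)$. If the shared nest $k$ is selected, draw a uniform member $i$ and accept it with probability $w_i/2^{k+1}\ge\frac12$, repeating within this nest. The output has law $x_t$, and the expected number of trials is $O(1)$.
\end{proof}

Together the two theorems have a consequence outside bandit theory. The sublinear algorithm of \citet{gk} solves an $n\times n$ matrix game to accuracy $\delta$ in time $O(n\ln n/\delta^2)$. If only the value is wanted, the logarithm can be removed.

\begin{cor}
The value $v$ of a matrix game $A\in[0,1]^{n\times n}$ can be computed to within $\delta\in(0,1)$, with probability at least $2/3$, in expected time $O(n/\delta^2)$.
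\end{cor}
\begin{proof}
Both players run Algorithm \ref{algo} with $\gamma=\frac12$ for $2T$ rounds, where $T\ge n$. Their rewards are the selected entry of $A$ and one minus this entry. We output the average entry over the last $T$ rounds.

Let $v_t$ be the expected entry in round $t$, given the past. Let $\xi$ be an optimal strategy of the row player, and put
\[
Y_t=\sum_j\xi^{(j)}M_{t-1}/s_t^{(j)}+\|s_t\|_1.
\]
Define $Y_t'$ likewise for the column player. By Lemma \ref{lem:step}, the conditional drifts of $Y_t$ and $Y_t'$ are at most $\frac12(v_t-v)+c\sqrt{n/t}$ and $\frac12(v-v_t)+c\sqrt{n/t}$, for an absolute constant $c$. So $Y_t+Y_t'+2c\sum_{\tau=t}^{2T}\sqrt{n/\tau}$ is a nonnegative supermartingale, and it starts at $O(\sqrt{nT})$. With probability at least $0.9$ it stays below $K\sqrt{nT}$, for an absolute constant $K$.

If row $i$ is played, $Y_{t+1}$ differs from a predictable quantity by at most $1+2\xi_iM_t/s_i^2$. Its conditional variance is therefore $O(1+Y_t^2/M_t)$. This is $O(n)$ when $t>T$ and $Y_t\le K\sqrt{nT}$. Apply Chebyshev's inequality to the martingale parts of $Y$ and $Y'$ over the last $T$ rounds, stopped when $Y_t+Y_t'$ exceeds $K\sqrt{nT}$. Together with the two drift bounds, this gives $|\sum_{t>T}(v_t-v)|=O(\sqrt{nT})$ with probability at least $0.8$. The sum of the observed entries is within $O(\sqrt T)$ of $\sum_{t>T}v_t$ with probability at least $0.9$. Hence $T=O(n/\delta^2)$ suffices.
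\end{proof}

\section{Logarithmic Regret for Stochastic Multiarmed Bandits}
In the stochastic setting the vectors $u_t$ are drawn independently of the past with a common mean $\pi$, and $\Delta_i=\max_j\pi^{(j)}-\pi^{(i)}$. We follow the self-bounding method of \citet{zs}. It requires a regret bound in which a dominant arm contributes almost nothing. This is not immediate here, because the score of a dominant arm keeps moving by steps of constant size. We cancel that motion against the motion of $N_t$. For an arm $j$ define
\[
\Phi_t=M_{t-1}\Big(\frac1{s_t^{(j)}}-\frac1{N_t}\Big)+\|s_t\|_1-N_t.
\]
Then $\Phi_t\ge0$ and $\Phi_1\le2n\rho$.

\begin{lem}\label{lem:fine}
For all rounds $t$ and all arms $j,k$,
\begin{align*}
\E_t\Phi_{t+1}-\Phi_t\le{}&\la x_t,g_t\ra-g_t^{(j)}+\frac{2+2\gamma}{N_t}\sum_{i\ne k}\sqrt{x_t^{(i)}}\\
&+\frac{2\rho^2(1-x_t^{(k)})}{N_t}+\frac{n(\rho+1)^2}{N_t^2}.
\end{align*}
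\end{lem}
\begin{proof}
The right side is smallest when $x_k$ is maximal, so we assume this. Let $\phi(y)=M/y+y$ with $M=M_t$, and write $N'=N_{t+1}$. By convexity of $\phi$ and \eqref{eq:track},
\begin{equation}\label{eq:phiN}
\phi(N')-\phi(N)\ge(1-M/N^2)(N'-N)\ge-5/N.
\end{equation}

\emph{Case $x_j\le\frac12$.} We have
\[
\Phi_{t+1}-\Phi_t=\frac{M_t}{s_{t+1}^{(j)}}-\frac{M_{t-1}}{s_t^{(j)}}+h_{i_t}-\big(\phi(N')-\phi(N)\big)-\frac1N.
\]
Apply Lemma \ref{lem:step} and \eqref{eq:phiN}, and use $(2+2\gamma)\sqrt{x_k}\le3$. It remains to show that
\[
8-\frac\gamma{2\sqrt{x_j}}\le2\rho^2(1-x_k).
\]
This holds because $x_j\le1-x_k$ and, by the inequality of arithmetic and geometric means,
\[
\frac\gamma{4\sqrt{x_j}}+\frac\gamma{4\sqrt{x_j}}+2\rho^2x_j\ge\frac32\,169^{1/3}>8.
\]

\emph{Case $x_j>\frac12$.} Now $k=j$. Put $q=1-x_j$. Replacing $M_{t-1}$ by $M$ increases the potential by $(x_j^{-1/2}-1)/N\le q/N$. After this, the potential is
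\[
\phi(s_j)-\phi(N)+\sum_{i\ne j}s_i.
\]
By \eqref{eq:phiN}, the outcomes $i_t\ne j$ contribute at most $\sum_{i\ne j}x_ih_i+5q/N$ to its expected change. The outcome $i_t=j$ contributes $x_j(\psi(s_j+h_j)-\psi(s_j))$, where
\[
\psi(y)=\phi(y)-\phi(\nu),\qquad \nu=\sqrt{y^2+\omega},\qquad \omega=qN^2.
\]
By \eqref{eq:sign} and \eqref{eq:h}, the first-order term satisfies
\[
x_j\psi'(s_j)h_j=-qh_j+(1-x_j^{3/2})\Big(1-\frac M{N^2}\Big)h_j\le-qg_j.
\]
For the remainder we compute
\[
\psi''(y)=M\Big(\frac2{y^3}-\frac2{\nu^3}+\frac{3\omega}{\nu^5}\Big)-\frac\omega{\nu^3}\le\frac{6M\omega}{y^5}.
\]
Between $s_j$ and $s_j+h_j$ we have $y\ge N/\sqrt2-1\ge\frac23N$. Also $M\le\frac{41}{36}N^2$. So the Taylor remainder is at most $26q/N$. Altogether,
\[
\E_t\Phi_{t+1}-\Phi_t\le\sum_{i\ne j}x_ih_i-qg_j+\frac{32q}N.
\]
The claim follows from \eqref{eq:learner}, since $\sum_{i\ne j}x_ig_i-qg_j=\la x,g\ra-g_j$ and $32\le2\rho^2$.
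\end{proof}

\begin{dfn}[Self-bounding condition, \citealp{zs}]\label{def:sb}
An environment is self-bounding at horizon $T$, with arm $k$, gaps $\Delta_i\in(0,1]$ for $i\ne k$ and level $C\ge0$, if
\[
\bar R_T\ge\sum_{t=1}^T\sum_{i\ne k}\Delta_i\,\P(i_t=i)-C.
\]
\end{dfn}
A stochastic bandit with a unique best arm satisfies this with $C=0$. If an adversary alters its reward vectors by amounts whose maximum norms sum to at most $C/2$, the condition holds with level $C$.

\begin{thm}\label{thm:sto}
Under the condition of Definition \ref{def:sb}, Algorithm \ref{algo} satisfies $\bar R_T\le Q+2\sqrt{CQ}+2L_T$, where
\[
Q=(1+\gamma)\bigg(\kappa^2\sum_{i\ne k}\frac{1+\ln T}{\Delta_i}+\frac{100\rho^4}{\gamma\Delta_{\min}}\bigg),\qquad\Delta_{\min}=\min_{i\ne k}\Delta_i.
\]
In particular, for $\gamma=\frac12$ and $T\ge2$,
\[
\bar R_T=O\Bigg(\sum_{i\ne k}\frac{\ln T}{\Delta_i}+\sqrt{C\sum_{i\ne k}\frac{\ln T}{\Delta_i}}\Bigg).
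\]
\end{thm}
\begin{proof}
Sum Lemma \ref{lem:fine} over $t$, for an arm $j$ attaining the maximum in $\bar R_T$. By \eqref{eq:track}, \eqref{eq:sums} and \eqref{eq:cancel},
\[
\bar R_T\le L_T+\sum_{t=1}^T\frac1{\sqrt t}\sum_{i\ne k}\E\Big[\kappa\sqrt{x_t^{(i)}}+5\rho^2x_t^{(i)}\Big].
\]
Let $P$ be the double sum in Definition \ref{def:sb}, and let $\lambda>0$. For the first term in brackets we use $\kappa\sqrt{x/t}\le\lambda\Delta_ix+\kappa^2/(4\lambda\Delta_it)$. For the second we use
\[
\sum_{t=1}^T\sum_{i\ne k}\Big(\frac{5\rho^2}{\sqrt t}-\gamma\lambda\Delta_i\Big)x_t^{(i)}
\le\int_0^\infty\Big(\frac{5\rho^2}{\sqrt t}-\gamma\lambda\Delta_{\min}\Big)_+dt
=\frac{25\rho^4}{\gamma\lambda\Delta_{\min}}.
\]
This gives $\bar R_T\le L_T+(1+\gamma)\lambda P+Q/(4(1+\gamma)\lambda)$. Optimizing $\lambda$ yields $\bar R_T\le L_T+\sqrt{PQ}$. We may assume $\bar R_T\ge0$. Then $P\le\bar R_T+C$ implies
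\[
\bar R_T\le L_T+\sqrt{\bar R_TQ}+\sqrt{CQ}\le L_T+\tfrac12\bar R_T+\tfrac12Q+\sqrt{CQ}.\qedhere
\]
\end{proof}

As $\gamma\to0$, the coefficients of $\sqrt{nT}$ in Theorem \ref{thm:adv} and of $\ln T/\Delta_i$ in Theorem \ref{thm:sto} both tend to $4$. These are the constants which \citet{zs} obtain with plain importance weighting. Their reduced-variance estimator has smaller ones. Our remaining terms are large, and we have not optimized them.

The classical objection to IIA is the red bus and blue bus example: a duplicated alternative distorts the choice probabilities. Theorem \ref{thm:sto} does not cover duplicates of the best arm, so we treat them separately. The idea of measuring the distance to the whole face of optimal arms is due to \citet{ito}; see also \citet{jll}. The resulting bound does not grow when copies of the best arm are added.

\begin{thm}\label{thm:ties}
For every stochastic bandit, with any number of optimal arms, Algorithm \ref{algo} satisfies
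\[
\bar R_T=O\bigg(\sum_{i:\Delta_i>0}\Big(\frac1{\Delta_i}+\rho^2\Big)\ln\Big(2+\frac Tn\Big)\bigg).
\]
\end{thm}
\begin{proof}
Let $V$ be the set of optimal arms. We may assume that some arm is not optimal. For a nonempty set $S$ of arms, $y\in\R^n$ and $M>0$, define
\[
F_S(y,M)=\min\Big\{\sum_{i\in S}(y_iw_i-2\sqrt{w_i})\ :\ w\ge0,\ \sum_{i\in S}w_i=M\Big\}.
\]
The minimizer is $w_i=z_i^2$ with $z_i=1/(y_i-\theta)$, where $\theta<\min_{i\in S}y_i$ is determined by the constraint. Implicit differentiation gives, for $i\in S$,
\[
\partial_MF_S=\theta,\quad\partial_M^2F_S=\frac1{2\sum_{l\in S}z_l^3},\quad
\partial_iF_S=z_i^2,\quad\partial_i^2F_S=-2H\Big(z_i^3,\sum_{l\in S\setminus\{i\}}z_l^3\Big).
\]
Here $H(\alpha,\beta)=\alpha\beta/(\alpha+\beta)$ is nondecreasing in both arguments. From now on $z,\theta$ refer to the set of all arms, and $\tilde z,\tilde\theta$ refer to $V$. We have $\tilde\theta\ge\theta$, so $\tilde z_j\ge z_j$ for $j\in V$. Put
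\[
\Psi=F_V-F_{\{1,\dots,n\}}\ge0,\qquad\Psi_t=\Psi(1/s_t,M_{t-1}),
\]
where the reciprocal is taken componentwise. Then $\Psi_1=2\rho(n-\sqrt{n|V|})\le2\rho(n-|V|)$. Fix a round $t$ and write $M=M_t$.

\emph{Step 1: $z$ is close to the scores.} Let $s$ lie between $s_t$ and a possible value of $s_{t+1}$, and let $z$ belong to $(1/s,M)$. Since $1/s_i-1/z_i=\theta$ for all $i$, one of the vectors $s,z$ dominates the other. Call the smaller one $v$ and the larger one $v'$. Then $v_i'-v_i=|\theta|v_iv_i'\ge|\theta|v_i^2$. By Lemma \ref{lem:track},
\[
2\ge\|v'\|_2-\|v\|_2\ge\frac{\la v,v'-v\ra}{\|v\|_2}\ge\frac{|\theta|\,\|v\|_3^3}{\|v\|_2}.
\]
Since $\|v\|_3\ge n^{-1/6}\|v\|_2$ and $\|v\|_2\ge\rho\sqrt n$, it follows that
\begin{equation}\label{eq:close}
1-\frac{v_i}{v_i'}=|\theta|v_i\le\frac{2\|v\|_2}{\|v\|_3^2}\le\frac2\rho\le\frac\gamma6.
\end{equation}
Below, $s=s_t$. In Steps 2 and 3 all quantities are evaluated at $(1/s_t,M)$.

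\emph{Step 2: the change of $M$.} The function $F_V$ is convex in $M$. On $[M_{t-1},M_t]$ we have $\partial_M^2F_{\{1,\dots,n\}}\le\sqrt n/(2M_{t-1}^{3/2})\le1/M$. Hence passing from $M_{t-1}$ to $M$ increases $\Psi$ by at most $\tilde\theta-\theta+1/M$. For $j\in V$ we have $\tilde\theta-\theta=1/z_j-1/\tilde z_j$. Multiplying by $\tilde z_j^2/M$ and summing over $V$ gives
\begin{equation}\label{eq:theta}
\tilde\theta-\theta\le\sum_{j\in V}\frac{\tilde z_j^2-z_j^2}{Mz_j}.
\end{equation}

\emph{Step 3: first-order terms.} If arm $i$ is played, $y_i=1/s_i$ changes by $d_i=1/(s_i+h_i)-1/s_i$. For $j\in V$ we have $\partial_j\Psi=\tilde z_j^2-z_j^2\ge0$. By \eqref{eq:id}, \eqref{eq:h} and $s_j/(s_j-1)\le1+\gamma/12$,
\[
x_jd_j\le-\frac{g_j}{N^2}-\frac{1+11\gamma/12}{N^2s_j}\le-\frac{g_j}{N^2}-\frac1{Mz_j}.
\]
The last step uses \eqref{eq:track}, \eqref{eq:close} and $(1-\gamma/6)^2(1+11\gamma/12)\ge1$. After multiplication by $\partial_j\Psi$, the terms $-1/(Mz_j)$ offset \eqref{eq:theta}.

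For $i\notin V$ we have $\partial_i\Psi=-z_i^2$. So \eqref{eq:id}, \eqref{eq:learner} and \eqref{eq:close} give
\[
x_id_i\,\partial_i\Psi\le\frac{z_i^2}{s_i^2}\,x_ih_i\le\frac{z_i^2}{N^2}\,g_i+O\Big(\frac{\sqrt{x_i}}N+\frac{\rho^2}{N^2}\Big).
\]
Now average over $u_t$, which is independent of $s_t$ and $b_t$. Since $\sum_{j\in V}(\tilde z_j^2-z_j^2)=\sum_{i\notin V}z_i^2$, the terms containing $g$ have total mean
\[
-\frac{1-\gamma}{N^2}\sum_{i\notin V}z_i^2\Delta_i\le-\frac13\sum_{i\notin V}x_i\Delta_i.
\]

\emph{Step 4: Taylor remainders.} We have $x_id_i^2\le2/(N^2s_i^2)$. By Step 1, at every intermediate point each $z_l$ is within a constant factor of $s_l$. For $i\notin V$ we have $\partial_i^2\Psi\le2z_i^3$, which contributes $O(s_i/N^2)$ to the expected remainder.

For $j\in V$, put $A=\sum_{l\in V}z_l^3$ and $B=\sum_{l\notin V}z_l^3$. The monotonicity of $H$ gives
\[
\partial_j^2\Psi\le2H(z_j^3,A+B-z_j^3)-2H(z_j^3,A-z_j^3)=\frac{2z_j^6B}{A(A+B)}.
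\]
Hence the optimal arms together contribute
\[
O\bigg(\frac1{N^2}\cdot\frac{\sum_{j\in V}s_j^4}{\sum_{j\in V}s_j^3}\cdot\frac{\sum_{i\notin V}s_i^3}{\|s\|_3^3}\bigg)
=O\bigg(\sum_{i\notin V}\frac{s_i}{N^2}\bigg).
\]
Here we used that the middle factor is at most $\|s\|_\infty$ and that $\|s\|_\infty s_i^2\le\|s\|_3^3$. Recall that $s_i/N^2=\sqrt{x_i}/N$.

\emph{Step 5: summation.} By Steps 2--4 and \eqref{eq:track}, there are absolute constants $c,c'$ with
\begin{align*}
\E[\Psi_{t+1}-\Psi_t]&\le\sum_{i\notin V}\E\bigg[-\frac{\Delta_i}3x_t^{(i)}+c\sqrt{\frac{x_t^{(i)}}{M_t}}+\frac{c\rho^2}{M_t}\bigg]\\
&\le-\frac16\sum_{i\notin V}\Delta_i\,\E x_t^{(i)}+\frac{c'}{M_t}\sum_{i\notin V}\Big(\frac1{\Delta_i}+\rho^2\Big).
\end{align*}
Sum over $t$. The claim follows from $\Psi_{T+1}\ge0$, the bound on $\Psi_1$, and $\sum_{t\le T}1/M_t\le\ln(1+T/n)$.
\end{proof}

For the standard multiarmed bandit, no choice model can therefore improve on the multinomial logit in the order of the minimax regret, of the logarithmic gap-dependent regret, or of the running time. What has to be changed in Exp3 is the update of the played arm. Our results do not concern problems with additional feedback about similar arms, where a nest structure does help \citep{martin,eldowa}.

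\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2015)]{alt} J.~Abernethy, C.~Lee, and A.~Tewari. Fighting bandits with a new kind of smoothness. In \emph{NeurIPS}, 2015.
\bibitem[Audibert and Bubeck(2009)]{ab} J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.
\bibitem[Chen et~al.(2025)]{clh} B.~Chen, J.~Lee, and J.~Honda. Geometric resampling in nearly linear time for follow-the-perturbed-leader with best-of-both-worlds guarantee in bandit problems. In \emph{ICML}, 2025.
\bibitem[Eldowa et~al.(2026)]{eldowa} K.~Eldowa, T.~Rahier, A.~Cablant, P.~Mertikopoulos, and P.~Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.
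\bibitem[Erev and Roth(1998)]{erev} I.~Erev and A.~E. Roth. Predicting how people play games: Reinforcement learning in experimental games with unique, mixed strategy equilibria. \emph{American Economic Review}, 88, 1998.
\bibitem[Grigoriadis and Khachiyan(1995)]{gk} M.~D. Grigoriadis and L.~G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Operations Research Letters}, 18, 1995.
\bibitem[Hagerup et~al.(1993)]{hmm} T.~Hagerup, K.~Mehlhorn, and J.~I. Munro. Maintaining discrete probability distributions optimally. In \emph{ICALP}, 1993.
\bibitem[Honda et~al.(2023)]{hit} J.~Honda, S.~Ito, and T.~Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. In \emph{ALT}, 2023.
\bibitem[Ito(2021)]{ito} S.~Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. In \emph{COLT}, 2021.
\bibitem[Jin et~al.(2023)]{jll} T.~Jin, J.~Liu, and H.~Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. In \emph{NeurIPS}, 2023.
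\bibitem[Lai and Robbins(1985)]{lai} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.
\bibitem[Li et~al.(2024)]{lkt} M.~Li, D.~Kuhn, and B.~Ta\c{s}kesen. Optimism in the face of ambiguity principle for multi-armed bandits. arXiv preprint, 2024.
\bibitem[Luce(1959)]{luce} R.~D. Luce. \emph{Individual Choice Behavior: A Theoretical Analysis}. Wiley, 1959.
\bibitem[Martin et~al.(2022)]{martin} M.~Martin, P.~Mertikopoulos, T.~Rahier, and H.~Zenati. Nested bandits. In \emph{ICML}, 2022.
\bibitem[Matias et~al.(2003)]{mvn} Y.~Matias, J.~S. Vitter, and W.-C. Ni. Dynamic generation of discrete random variates. \emph{Theory of Computing Systems}, 36, 2003.
\bibitem[Melo and M\"uller(2023)]{mm23} E.~Melo and D.~M\"uller. Discrete choice multi-armed bandits. arXiv:2310.00562, 2023.
\bibitem[Melo and M\"uller(2025)]{mm25} E.~Melo and D.~M\"uller. Beyond softmax: A new perspective on gradient bandits. arXiv:2510.03979, 2025.
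\bibitem[Sato and Ito(2025)]{sato} R.~Sato and S.~Ito. Fast EXP3 algorithms. arXiv preprint, 2025.
\bibitem[Sutton and Barto(1998)]{sutton} R.~S. Sutton and A.~G. Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, first edition, 1998.
\bibitem[Zimmert and Marinov(2024)]{zm} J.~Zimmert and T.~V. Marinov. PRODuctive bandits: Importance weighting no more. In \emph{NeurIPS}, 2024.
\bibitem[Zimmert and Seldin(2021)]{zs} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22, 2021.
\end{thebibliography}
\end{document}
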